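\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\flo}{\underline f}
\newcommand{\fup}{\overline f}

\title{Swapped Corners: A Short Proof of the\\Certified Guarantees for Scaling Law Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scaling laws that fit the same data almost equally well can give very different forecasts. \citet{mf2026} address this with three branch-and-bound algorithms, which certify a nearly optimal fit, a cover of all such fits, and the range of their predictions. Their proof uses derivative bounds, a Lipschitz estimate for the loss enclosures, and a depth bound for each of three search trees. We prove the same theorem, for the same algorithms, without these steps. The lower and upper loss bounds turn out to be one continuous function, evaluated at two opposite corners of a box in the two possible orders. A single volume count then shows that every search stops, and the prediction guarantee becomes a corollary of the cover guarantee.
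\end{abstract}

\section{Introduction}

A neural scaling law forecasts the loss of a large model from the losses of smaller ones \citep{kaplan2020,hoffmann2022}. Fitting one is a non-convex problem, and \citet{mf2026} show that its near-minimizers can disagree widely when extrapolated. Their main theorem guarantees that three algorithms find a near-minimizer, cover the set of near-minimizers, and bound the predictions made on that set. Starting from coordinates in which predictions are monotone, its proof has four stages:
\begin{enumerate}
\item \textbf{Lipschitz predictions}: bounding the partial derivatives of the law, integrating them along segments, and passing to logarithms.
\item \textbf{Loss enclosures}: locating the extremes of the Huber loss on each residual interval and estimating their difference.
\item \textbf{Box sizes}: proving by induction how fast boxes shrink with their depth in a search tree.
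\item \textbf{The three searches}: establishing loop invariants and a maximal depth for each algorithm.
\end{enumerate}

Much of this work produces rates, which the statement of the theorem does not involve. In this note we replace it with two structural facts, one about the bounds and one about the algorithms. Our contributions are the following.
\begin{enumerate}
\item \textbf{One function for both bounds.} We write down a continuous function $F$ such that the fitting loss is $F(u,u)$ and the two bounds on a box $[a,b]$ are exactly $F(a,b)$ and $F(b,a)$. This replaces stages 1 and 2. A classical volume count, which needs no notion of depth, replaces stage 3 and the depth bounds of stage 4.
\item \textbf{One search for covers and envelopes.} We show that the prediction search is the cover search, run in a particular order and interrupted when it first accepts a box. It therefore needs no invariant and no termination argument of its own.
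\end{enumerate}
The only tool from analysis is that a continuous function on a compact set is uniformly continuous and attains its extremes. Two remarks, on which the proof does not depend, recover the iteration bounds of \citet{mf2026} and extend the theorem to domains in which the coefficients may vanish.

\section{Background}
\label{sec:background}

We first fix the fitting problem and then the operations on boxes. All definitions in this section are those of \citet{mf2026}, in lighter notation.

\subsection{The Fitting Problem}

\textbf{Training data.} We are given observations $(x^{(n)},y^{(n)})\in\R_{>0}^k\times\R_{>0}$ for $n=1,\dots,N$. Put $x_i^{\min}=\min_n x_i^{(n)}$ and $s_i(x)=\log(x_i/x_i^{\min})$, so that $s_i(x^{(n)})\ge0$.

\textbf{Parametric form.} The law has parameters $\theta=(E,A_1,\alpha_1,\dots,A_k,\alpha_k)$. With $C_i=A_i(x_i^{\min})^{-\alpha_i}$ and $r_i=e^{-\alpha_i}$, it reads
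\begin{equation}
L(x;\theta)=E+\sum_{i=1}^kA_ix_i^{-\alpha_i}=E+\sum_{i=1}^kC_i\,r_i^{s_i(x)}.
\label{eq:law}
\end{equation}
The map $\phi:\theta\mapsto u=(E,C_1,\dots,C_k,r_1,\dots,r_k)$ is invertible. We use it to identify $\theta$ with $u$, so every statement below can be read in either coordinate system.

\textbf{Search domain.} The domain is $\Theta=\phi^{-1}(\U)$, where
\[
\U=[\underline E,\overline E]\times\prod_{i=1}^k[\underline C_i,\overline C_i]\times\prod_{i=1}^k[\underline r_i,\overline r_i]\subset\R^d,\qquad d=2k+1,
\]
is a nonempty compact box with positive lower endpoints and $\overline r_i\le1$.

\textbf{Fitting loss.} Fix $\delta>0$. The Huber loss is $H(z)=z^2/2$ for $|z|\le\delta$ and $H(z)=\delta(|z|-\delta/2)$ otherwise. The log-residuals and the fitting loss are
\[
z_n(u)=\log L(x^{(n)};u)-\log y^{(n)},\qquad f(u)=\frac1N\sum_{n=1}^NH(z_n(u)).
\]
Write $f^\star=\min_\U f$ and $\cS_\rho=\{u\in\U:f(u)\le f^\star+\rho\}$.

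\subsection{Loss Bounds and Bisection}

\textbf{Loss bounds.} For a box $B=[a,b]\subseteq\U$ with lower corner $a$ and upper corner $b$, the algorithms compute
\begin{align}
\flo(B)&=\frac1N\sum_{n=1}^NH\bigl(\max\{z_n(a),-z_n(b),0\}\bigr),\label{eq:lower}\\
\fup(B)&=\frac1N\sum_{n=1}^N\max\bigl\{H(z_n(a)),H(z_n(b))\bigr\}.\label{eq:upper}
\end{align}
We call $\fup(B)-\flo(B)$ the \emph{gap} of $B$.

\textbf{Bisection.} To \emph{split} a box is to halve a longest side, producing two closed boxes, its \emph{children}. Each search measures lengths in fixed units: either the ordinary ones, or \emph{normalized} ones in which the sides of $\U$ have length $1$. A coordinate in which $\U$ has width zero is a constant, and is left out of all lengths and volumes.

\section{Certified Fits, Covers and Prediction Envelopes}

The result we prove is the following. Its three algorithms are stated in Section~\ref{sec:algorithms}.

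\begin{theorem}[{\citealp[Theorem~1]{mf2026}}]
\label{thm:main}
Fix a dataset and a search domain as in Section~\ref{sec:background}, and let $\epsilon>0$. Each of the following algorithms stops after finitely many iterations.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Certified fitting.} Algorithm~1 returns a fit $\hat u\in\cS_\epsilon$. It also returns a number $\ell$ with
\begin{equation}
\ell\le f^\star\le f(\hat u)\le\ell+\epsilon.
\label{eq:certificate}
\end{equation}
\item \textbf{Certified sublevel set cover.} Algorithm~2 returns finitely many boxes in $\U$ whose union $\cC$ satisfies $\cS_{\epsilon/2}\subseteq\cC\subseteq\cS_\epsilon$.
\item \textbf{Certified sublevel prediction envelope.} Let $\eta>0$ and $x^\ast\in\R_{>0}^k$, and put $\cL_{x^\ast,\rho}=\{L(x^\ast;u):u\in\cS_\rho\}$. Algorithm~3 yields endpoints with
\[
\inf\cL_{x^\ast,\epsilon+\eta}\le\underline L_{x^\ast}\le\inf\cL_{x^\ast,\epsilon},
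\qquad
\sup\cL_{x^\ast,\epsilon}\le\overline L_{x^\ast}\le\sup\cL_{x^\ast,\epsilon+\eta}.
\]
\end{enumerate}
\end{theorem}

Part (a) locates the optimal loss, part (b) uses it to trap a computable set between two sublevel sets, and part (c) reads off the extreme predictions on such a set. Below we give the identity behind the proof and then describe the algorithms. Appendix~\ref{app:proofs} completes the proof.

\subsection{Both Bounds from One Function}

For any $v,w\in\U$, ordered or not, define
\[
F(v,w)=\frac1N\sum_{n=1}^NH\bigl(\max\{z_n(v),-z_n(w),0\}\bigr).
\]
Each observation is charged for the overprediction of $v$ or the underprediction of $w$, whichever is larger. The function $F$ is continuous, being a composition of continuous functions.

\begin{lemma}[Swapped corners]
\label{lem:swap}
For every box $B=[a,b]\subseteq\U$ and every $u\in B$,
\[
\flo(B)=F(a,b)\ \le\ f(u)\ \le\ F(b,a)=\fup(B).
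\]
\end{lemma}

\begin{proof}
Each $z_n$ is nondecreasing in every coordinate, by \eqref{eq:law} and $s_i(x^{(n)})\ge0$. The function $H$ is even and nondecreasing on $[0,\infty)$. Hence $F(u,u)=f(u)$, and $F$ is nondecreasing in its first argument and nonincreasing in its second. This gives both inequalities. The first equality is \eqref{eq:lower}. The second follows from \eqref{eq:upper}, because $\max\{|p|,|q|\}=\max\{q,-p,0\}$ when $p\le q$.
\end{proof}

\subsection{The Algorithms}
\label{sec:algorithms}

These are the algorithms of \citet{mf2026}. In each one, the queue initially holds only $\U$.

\paragraph{Algorithm 1: fitting search.} Every box $B$ comes with a candidate $u_B\in B$, chosen by any rule. Set $\hat u=u_\U$ and repeat the following steps, using ordinary lengths.
\begin{enumerate}[itemsep=0pt]
\item Let $\ell$ be the smallest of $f(\hat u)$ and the values $\flo(B)$ of the queued boxes. If $f(\hat u)\le\ell+\epsilon$, return $(\hat u,\ell)$. This includes the case of an empty queue.
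\item Remove a queued box with the smallest $\flo$ and split it.
\item For each child $B'$, replace $\hat u$ by $u_{B'}$ if $f(u_{B'})<f(\hat u)$. Then queue $B'$ if $\flo(B')<f(\hat u)$, and discard it otherwise.
\end{enumerate}

The other two algorithms have an inner tolerance $\rho$, an outer tolerance $\rho'$, and a fitting tolerance $\tau$. Both first obtain $(\hat u,\ell)$ from Algorithm~1 at tolerance $\tau$, and then use the tests
\[
\text{(D)}\quad\flo(B)>f(\hat u)+\rho,
\qquad\qquad
\text{(A)}\quad\fup(B)\le\ell+\rho'.
\]

\paragraph{Algorithm 2: cover search.} Take $(\rho,\rho',\tau)=(\epsilon/2,\epsilon,\epsilon/3)$ and normalized lengths. While the queue is nonempty, remove a box from it and do the following.
\begin{enumerate}[itemsep=0pt]
\item If it satisfies (D), discard it.
\item Otherwise, if it satisfies (A), accept it.
\item Otherwise, split it and queue both children.
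\end{enumerate}
Return the accepted boxes.

\paragraph{Algorithm 3: prediction search.} Take $(\rho,\rho',\tau)=(\epsilon,\epsilon+\eta,\eta/2)$ and ordinary lengths, and let $g=\pm L(x^\ast;\cdot)$. While the queue is nonempty, do the following.
\begin{enumerate}[itemsep=0pt]
\item Remove a queued box $B$ with the largest priority $\max_Bg$.
\item If it satisfies (A), return $\max_Bg$.
\item Otherwise, split it, discard the children that satisfy (D), and queue the rest.
\end{enumerate}
The output is $\overline L_{x^\ast}$ for the plus sign and $-\underline L_{x^\ast}$ for the minus sign.

The priority is the value of $g$ at a corner. Indeed, by \eqref{eq:law}, $L(x^\ast;\cdot)$ is largest when $E$ and the $C_i$ are at their upper endpoints, with $r_i$ at its upper endpoint if $s_i(x^\ast)\ge0$ and at its lower endpoint otherwise. It is smallest at the opposite corner. Our description therefore includes both Algorithm~3 of \citet{mf2026} and their Algorithm~4 for arbitrary target scales.

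\paragraph{Runtime and memory.} For a fixed problem, Remark~\ref{rem:complexity} bounds the number of boxes created by $\mathcal O(\epsilon^{-d})$ for Algorithms~1 and~2, and by $\mathcal O(\eta^{-d})$ for Algorithm~3. These are the orders in the original analysis.

\subsection{Limitations and Future Work}

\paragraph{Exact arithmetic.} Like the original proof, ours assumes that all quantities are computed exactly. A floating-point certificate would also have to account for rounding.

\paragraph{Pruning.} Our count of boxes ignores the savings from discarding large regions early. We do not improve the exponent $d$, and a sharper count would have to use more of the structure of the loss.

\section{Related Work}

\paragraph{Certified scaling law fitting.} The theorem, the monotone coordinates, the bounds and the algorithms are due to \citet{mf2026}, whose proof is the only earlier one we know of. We keep their inequalities showing that a split box has a large gap, and their reasons for discarding or accepting a box. They also note that the cover search admits general tolerances, although they analyze the prediction search separately.

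\paragraph{Mixed monotonicity.} Corner bounds are the basis of monotonic optimization \citep{tuy2000}. A function with the monotonicity properties of $F$ is known as a decomposition function \citep{coogan2015} or a mixed monotonic representation \citep{matthiesen2020}, and \citet{jafarpour2023} relate such functions to interval enclosures in general. Our observation is that the particular bounds \eqref{eq:lower} and \eqref{eq:upper} come from one explicit function of this kind. The closest general result is Theorem~1 of \citet{matthiesen2020}, an analogue of part (a) that also needs only continuity. Its proof extracts an infinite nested sequence of boxes and cites a lemma stating that their diameters tend to zero. It does not treat covers or envelopes.

\paragraph{Branch and bound and set inversion.} Proving termination by comparing volumes is classical; see \citet{balakrishnan1991} and the notes of \citet{boyd2003}. That argument finds a box of small volume and then bounds its aspect ratio. Lemma~\ref{lem:count} runs the comparison in the other direction, from a minimal side length, as is usual in interval methods, and so needs no aspect ratios. Sorting boxes into inside, outside and undecided is the set inversion method of \citet{jaulin1993}. Our proof invokes no result from these works.

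\section{Conclusion}

The three certificates of \citet{mf2026} have a common source. The loss bounds are values of one continuous function at swapped corners, so a box with a large gap has a long side, and a search that splits only such boxes must stop. The fit and the cover are then certified by inspecting the final boxes, and each endpoint of the envelope is an extreme prediction on a cover.

\appendix
\section{Proofs for the Certified Searches}
\label{app:proofs}

At any moment of a search, call a box a \emph{tile} if it has been created and has not been split. A tile may be queued, accepted or discarded. After $T$ splits there are $T+1$ tiles; they cover $\U$, and their volumes add up to that of $\U$.

\begin{lemma}[Large gaps force termination]
\label{lem:count}
Let $\gamma>0$. A search that splits only boxes with gap greater than $\gamma$ stops.
\end{lemma}

\begin{proof}
Measure lengths in the units of the search, and let $W_j$ be the side lengths of $\U$. Since $F$ is uniformly continuous on $\U\times\U$, there is $h>0$ such that the gap $F(b,a)-F(a,b)$ is at most $\gamma$ whenever all sides of $[a,b]$ have length at most $h$. So only sides longer than $h$ are ever halved, and the $j$-th side of every tile has length at least $\min\{W_j,h/2\}$. Comparing volumes gives
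\begin{equation}
T+1\le\prod_j\max\{1,2W_j/h\}.
\label{eq:count}
\end{equation}
Thus finitely many boxes are created. Each is queued at most once, and every iteration that does not return removes one from the queue.
\end{proof}

\subsection{Proof of the three guarantees}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
When a box $B$ is split, the stopping test has just failed and $u_B$ has already been tried. Hence
\[
\flo(B)+\epsilon<f(\hat u)\le f(u_B)\le\fup(B),
\]
and the search stops by Lemma~\ref{lem:count}. At that moment every tile $B$ has $\flo(B)\ge\ell$. For a queued tile this is the definition of $\ell$. For a discarded tile, $\flo(B)\ge f(\hat u)\ge\ell$, because $f(\hat u)$ never increases. The tiles cover $\U$, so $\ell\le f^\star$ by Lemma~\ref{lem:swap}. The stopping test now gives \eqref{eq:certificate}, and hence $\hat u\in\cS_\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
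Run Algorithm~2 with any positive tolerances such that $\rho+\tau<\rho'$, with either choice of units, and with any order of removal. By part (a), $\ell\le f^\star\le f(\hat u)\le\ell+\tau$. A split box fails both (D) and (A), so its gap exceeds
\[
(\ell+\rho')-(f(\hat u)+\rho)\ge\rho'-\rho-\tau>0.
\]
By Lemma~\ref{lem:count} the search stops, and then every tile is discarded or accepted. By Lemma~\ref{lem:swap}, $f>f^\star+\rho$ on the discarded tiles and $f\le f^\star+\rho'$ on the accepted ones. The union $\cC$ of the accepted tiles therefore satisfies
\begin{equation}
\cS_\rho\subseteq\cC\subseteq\cS_{\rho'}.
\label{eq:sandwich}
\end{equation}
Part (b) is the case $(\rho,\rho',\tau)=(\epsilon/2,\epsilon,\epsilon/3)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let Algorithm~3 accept the current box and carry on whenever it would have returned. The result is a run of Algorithm~2 with tolerances $(\epsilon,\epsilon+\eta,\eta/2)$, in which children satisfying (D) are removed at once and all other boxes are removed by priority. (The untested box $\U$ fails (D), since $\flo(\U)\le f(\hat u)$.) By \eqref{eq:sandwich}, this run ends with a set $\cC$ such that $\cS_\epsilon\subseteq\cC\subseteq\cS_{\epsilon+\eta}$.

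In particular $\cC$ is nonempty, so there is a first accepted box $B$, and the unmodified algorithm returns $\max_Bg$. Every box accepted later lies inside a box that was in the queue when $B$ was removed, and $B$ had the largest priority. Hence the output equals $\max_\cC g$, and
\[
\max_{\cS_\epsilon}g\ \le\ \max_\cC g\ \le\ \max_{\cS_{\epsilon+\eta}}g.
\]
The two choices of sign in $g=\pm L(x^\ast;\cdot)$ give the two pairs of inequalities.
\end{proof}

\subsection{Iteration counts and vanishing coefficients}

The proof of Theorem~\ref{thm:main} is complete. We add two by-products.

\begin{remark}[Iteration complexity]
\label{rem:complexity}
An explicit $h$ turns \eqref{eq:count} into a runtime bound. Let $S=\max_{i,n}s_i(x^{(n)})$ and $\underline r=\min_i\underline r_i$, and let all sides of $[a,b]$ have ordinary length at most $w$. Move from $a$ to $b$ in two steps. Raising $E$ and the $C_i$ multiplies a training prediction by at most $1+(k+1)w/\underline E$, since $r_i\le1$. Raising the $r_i$ then multiplies it by at most $(1+w/\underline r)^S$. Thus
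\[
z_n(b)-z_n(a)\le Kw,\qquad K=(k+1)/\underline E+S/\underline r.
\]
As $H$ is $\delta$-Lipschitz, the gap is at most $\delta Kw$. Let $W$ be the largest ordinary side length of $\U$; if $W=0$, nothing is split. Otherwise we may take $h=\gamma/(\delta K)$ in ordinary units and $h=\gamma/(\delta KW)$ in normalized units. In both cases,
\[
T+1\le\max\{1,2\delta KW/\gamma\}^d.
\]
Here $\gamma=\epsilon$ serves for Algorithm~1, $\gamma=\epsilon/6$ for each phase of Algorithm~2, and $\gamma=\eta/2$ for each phase of Algorithm~3. If $\delta$, $S$, $W$, $1/\underline E$ and $1/\underline r$ stay bounded as $d$ grows, then $\delta KW=\mathcal O(d)$. This recovers the dependence on both tolerance and dimension found by \citet{mf2026}.
\end{remark}

\begin{remark}[Vanishing coefficients]
\citet{mf2026} expect their guarantees to hold for domains with zero lower endpoints, but do not prove this. Allow $\underline E=0$ and $\underline C_i=0$, keeping $\overline E>0$ and $\underline r_i>0$. Assume that the first candidate $u_\U$ has finite loss, as do the center of $\U$ and the better of its two extreme corners. With $\log0=-\infty$ and $H(\pm\infty)=\infty$, the function $F$ is continuous into $[0,\infty]$, Lemma~\ref{lem:swap} still holds, and $f^\star$ is finite and attained.

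Only Lemma~\ref{lem:count} needs $F$ to be finite, and its proof applies equally to the continuous real function $G=\min\{F,M\}$. Take $M=f(u_\U)$ in the proof of (a), and $M=\ell+\rho'+1$ in the proof of (b). The same inequalities show that $G(b,a)-G(a,b)$ exceeds $\epsilon$, respectively $\rho'-\rho-\tau$, on every split box. All three parts of Theorem~\ref{thm:main} therefore hold on these domains as well.
\end{remark}

\end{document}
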